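\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\allowdisplaybreaks

\title{Parallel submodular maximization over matroids\\ with polylogarithmically many random bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study low-adaptivity algorithms for maximizing a monotone submodular function under a matroid constraint. For fixed $\eps$, Chekuri and Quanrud use $O(\log^2 n)$ rounds of value and span queries to find a $(1/2-\eps)$-approximate independent set, or a $(1-1/e-\eps)$-approximate fractional solution. Their algorithms sample elements independently and use polynomially many random bits. We show that polylogarithmically many bits suffice, and at the same time we remove a logarithmic factor and the need for rounding. For fixed $\eps$ we compute a $(1-1/e-\eps)$-approximate independent set with $O(\log n)$ rounds, polynomially many queries, and $\log^{O(1)}n$ random bits. This gives a deterministic algorithm with the same ratio, $O(\log n)$ rounds, and quasi-polynomially many queries. The main tool is a sampler with a polylogarithmic seed that can replace independent sampling in the parallel greedy step for every monotone submodular function. We also prove that no fixed family of polynomially many sets can serve this purpose. The derandomization extends to matchoids.
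\end{abstract}

\section{Introduction}

Let $\cM=(\cN,\cI)$ be a matroid on $n\ge2$ elements, and let $f:2^{\cN}\to\mathbb{R}_{\ge0}$ be monotone and submodular. (Appendix~\ref{app} collects the definitions.) Approximating $\opt=\max_{I\in\cI}f(I)$ is a basic problem of combinatorial optimization. The best ratio attainable with polynomially many evaluations of $f$ is $1-1/e$, and it is attained by the randomized algorithm of Calinescu, Chekuri, P\'al and Vondr\'ak \cite{ccpv}. A deterministic $(1-1/e-\eps)$-approximation was found much later by Buchbinder and Feldman \cite{bf24}. Both algorithms are sequential.

Balkanski and Singer \cite{bs} proposed to measure parallelism by \textbf{adaptivity}: the number of rounds of queries, where the queries of a round may depend only on answers from earlier rounds. They showed that a constant ratio with polynomially many queries needs $\Omega(\log n/\log\log n)$ rounds, even for a cardinality constraint. We work in the model of Chekuri and Quanrud \cite{cq}, which counts rounds of access to the matroid as well. A \textbf{value query} returns $f(S)$, and a \textbf{span query} tells whether $e\in\spn(S)$. The main theorem of \cite{cq} gives an independent set of expected value $(1/2-\eps)\opt$ in $O(\eps^{-2}\log^2n)$ expected rounds. It also gives a fractional $(1-1/e-\eps)$-approximation in $O(\eps^{-3}\log^2n)$ expected rounds.

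Randomness enters these algorithms through one step. They add many elements at once by sampling each element independently. The marginal value of an element with respect to the rest of the sample is then independent of whether that element was sampled. Consequently a sample of the right size keeps most of the value of its members, and also reduces the marginal values of many other elements. The argument appears to need full independence, since a marginal value can depend on the whole sample. Nor does the usual counting argument produce a small sample space, because there are doubly exponentially many submodular functions.

We show that a polylogarithmic seed is nevertheless enough.

\begin{theorem}\label{thm:main}
Let $\cM$ be a matroid, let $f$ be nonnegative, monotone and submodular, and let $\eps\in(0,1)$. Each of the following algorithms outputs an independent set $I$ and, on every execution, uses $O(\eps^{-6}\log(2/\eps)\log(n/\eps))$ rounds of value and span queries.
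\begin{itemize}
\item There is a randomized algorithm with $2^{O(1/\eps)}n^{O(1)}$ queries and $\poly(1/\eps)\log^{12}n$ random bits for which $f(I)\ge(1-1/e-\eps)\opt$ with probability at least $1-1/n$.
\item There is a deterministic algorithm with $\exp(\poly(1/\eps)\log^{11}n)$ queries for which $f(I)\ge(1-1/e-\eps)\opt$.
\end{itemize}
\end{theorem}

For fixed $\eps$, the first algorithm improves the theorem of \cite{cq} in three ways. The number of random bits falls from polynomial to polylogarithmic. The ratio for independent sets rises from $1/2-\eps$ to $1-1/e-\eps$. The adaptivity falls from $O(\log^2n)$ to $O(\log n)$. We regard the first improvement as the main one. To our knowledge, no earlier algorithm for this problem achieved a constant ratio in polylogarithmically many rounds either with polynomially many queries and polylogarithmically many random bits, or deterministically with quasi-polynomially many queries.

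\begin{remark}
We do not obtain a deterministic algorithm with both polylogarithmic adaptivity and polynomially many queries. The dependence on $\eps$ in Theorem~\ref{thm:main} is worse than in \cite{cq}. We have not optimized the exponents of the logarithms.
\end{remark}

The same sampler applies to matchoids, where it preserves the integral ratio of \cite{cq}.

\begin{theorem}\label{thm:matchoid}
Fix $p$. Let $f$ be as above, and let a $p$-matchoid be given by span oracles for its matroids. A feasible set of value at least $\frac{1-\eps}{p+1}\opt$ can be found in $O(\eps^{-2}\log^2(n/\eps))$ rounds. This can be done with probability at least $1-1/n$ using $\poly(n/\eps)$ queries and $\poly(\log n,1/\eps)$ random bits, or deterministically using $\exp(\poly(\log n,1/\eps))$ queries.
\end{theorem}

Both theorems rest on one primitive, a version of the greedy blocks of \cite{cq}. Call a set function a \textbf{polymatroid function} if it is monotone, submodular, and zero on the empty set. For such a function $h$ on $V$, write
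\[
h_T(S)=h(T\cup S)-h(T),\qquad \bar h(S)=\sum_{e\in S}h(e),\qquad \nm{h}=\bar h(V).
\]
For $0<\eta<1/5$, a set $S\subseteq V$ is an \textbf{$\eta$-block} for $h$ if
\begin{equation}\label{eq:block}
h(S)\ge(1-5\eta)\bar h(S)\qquad\text{and}\qquad\nm{h_S}\le(1-\eta)\nm{h}.
\end{equation}
The first condition says that $S$ wastes little value, and the second that it makes progress. A family of subsets of $V$ is \textbf{$\eta$-universal} if it contains an $\eta$-block for every polymatroid function on $V$.

\begin{theorem}\label{thm:universal}
Fix $0<\eta\le1/1000$. On $\nu$ elements there is an explicit $\eta$-universal family of size $\exp(O(\log^{11}\nu))$. Every $\eta$-universal family has size $\exp(\Omega(\log^2\nu/\log\log\nu))$.
\end{theorem}

\subsection{Overview of techniques}

We name the elements by binary strings and feed the names to a random branching program of polylogarithmic width. The accepted elements form a sample of rate $1/2$, and intersections of such samples have smaller rates. Each layer of the program ties half of the remaining random variables to the other half. We show that the value lost by a tie is bounded by the influence of a random coordinate on a bounded monotone function, and is therefore small. So the sample is worth almost as much as an independent sample.

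This guarantee is one-sided. It does not let us estimate the multilinear extension or its derivatives, and it does not say that the sample reduces any marginal value. To obtain blocks, we take a union of samples at slowly increasing rates. The analysis tracks, for each rate, the residual value of a truly independent sample. If our next sample is expected to waste value, then it is also expected to reduce these residual values. They are bounded, so the total waste is small.

The rest of the algorithm is deterministic. We apply the block primitive to the sum of the objective and a weighted rank function. New elements may displace old ones, as in streaming algorithms. This avoids the loop over weight thresholds in \cite{cq} and saves a logarithmic factor. The result is an independent set, split into a few parts whose values add up to nearly the optimum. We use these parts as moves of a non-oblivious local search. Each move deletes elements of only one color class, which gives a linear bound on the loss. The search needs $\poly(1/\eps)$ moves and maintains an independent set throughout.

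\subsection{Further discussion and related work}

Concurrently with \cite{cq}, Balkanski, Rubinstein and Singer \cite{brs} and Ene, Nguyen and Vladu \cite{env} obtained the ratio $1-1/e-\eps$. For fixed $\eps$ they use, respectively, $O(\log n\log\rank(\cM))$ and $O(\log^2n)$ rounds of value queries. These algorithms are randomized and go through a fractional solution. Standard rounding \cite{ccpv,cvz} needs no value queries but accesses the matroid sequentially. The deterministic $(1-1/e-\eps)$-approximations of \cite{bf24,bf25}, and the nearly linear one of Terao \cite{terao}, are sequential. For explicit set cover, Berger, Rompel and Shor \cite{brsh} derandomized parallel greedy by pairwise independence.

The work closest to our sampler concerns universal families for \emph{unconstrained} submodular maximization; see Adamczyk, Ueltzen and Vondr\'ak \cite{auv}, the earlier work discussed there, and \cite{nonadaptive}. In that setting $k$-wise independence for constant $k$ is known to be insufficient for a constant ratio. Our rate-$1/2$ sampler addresses a similar question, and we claim no priority for that case. Our application needs rates down to about $1/n$, and it needs both conditions in \eqref{eq:block}. Processing names one bit at a time is an idea we take from Razborov's argument on submodular complexity measures \cite{raz} and from Nisan's generator \cite{nisan}. The potential in Section~\ref{sec:blocks} is in the spirit of correlation rounding \cite{rt}.

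The deterministic part also uses known ideas. The displacement rule comes from \cite{ck,cgq}. Splitting an independent set to maximize the sum of the values of its parts comes from \cite{bfg,bf25}. The local search potential and its comparison inequality (Lemma~\ref{lem:compare}) are variants of those in \cite{fw,bf24}.

\paragraph{Organization:} Section~\ref{sec:sampling} constructs blocks from a short seed. Section~\ref{sec:iteration} iterates them and proves Theorem~\ref{thm:matchoid}. Section~\ref{sec:amp} proves Theorem~\ref{thm:main}. Section~\ref{sec:lower} completes the proof of Theorem~\ref{thm:universal}.

\paragraph{Notation:} We abbreviate $S\cup\{e\}$ and $S\setminus\{e\}$ to $S+e$ and $S-e$. The random set $V(q)$ contains each element of $V$ independently with probability $q$; it appears only in the analysis. We assume $f(\emptyset)=0$, since a guarantee for $f-f(\emptyset)$ implies the same guarantee for $f$. Unmarked logarithms have base two.

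\section{Pseudorandom greedy sampling}\label{sec:sampling}

We will use the following fact twice. For a polymatroid function $h$,
\begin{equation}\label{eq:mi}
h(S)-h_W(S)=h(W)-h_S(W),\quad\text{and this quantity is nondecreasing in $S$.}
\end{equation}
Indeed, both sides equal $h(S)+h(W)-h(S\cup W)$, and $h_S(W)$ is nonincreasing in $S$.

\subsection{Sampling by branching programs}

Identify $V$ with a subset of $\{0,1\}^L$, and let the \textbf{width} $B\ge2$ be a power of two. Choose maps $\pi_1,\dots,\pi_L:[B]\to[B]$ and a set $U\subseteq[B]$, all uniformly and independently. For $v\in V$, start in state $1$, and for $i=1,\dots,L$ apply $\pi_i$ to the state if $v_i=1$. The elements whose final state lies in $U$ form a \textbf{half-sample}. A \textbf{sample of rate $2^{-d}$} is the intersection of $d$ independent half-samples; for $d=0$ it is $V$. It takes $O(dLB\log B)$ random bits and contains each element with probability exactly $2^{-d}$.

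\begin{theorem}\label{thm:sampler}
Let $S$ be a sample of rate $q=2^{-d}$. Every polymatroid function $u$ on $V$ satisfies
\[
\E\,u(S)\ge\E\,u(V(q))-\frac{4dL}{\sqrt B}\,q\nm{u}.
\]
\end{theorem}

We first analyze one layer of the program. For a finite set $Q$, a set $R\subseteq[B]\times Q$ and a map $\pi:[B]\to[B]$, let
\[
R^\pi=\{(c,0,x):(c,x)\in R\}\cup\{(c,1,x):(\pi(c),x)\in R\}.
\]

\begin{lemma}\label{lem:tie}
Let $u$ be a polymatroid function on $[B]\times\{0,1\}\times Q$, and let $X$ be a uniformly random subset of this set. For uniform and independent $R$ and $\pi$,
\[
\E\,u(R^\pi)\ge\E\,u(X)-2\nm{u}/\sqrt B.
\]
\end{lemma}

\begin{proof}
Call $K_{c,b}=\{(c,b)\}\times Q$ a column. Let $R_j=\{x:(j,x)\in R\}$, and let $R'_1,\dots,R'_B$ be further independent uniform subsets of $Q$. Fix $\beta\in[0,1]$, and let $Z$ contain each $j\in[B]$ independently with probability $\beta$. Put $\tilde R_j=\emptyset$ if $j\in Z$, and $\tilde R_j=R_j$ otherwise.

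For $i=0,\dots,B$, define a hybrid set $H_i$ column by column. Column $K_{c,0}$ holds $\tilde R_c$. Column $K_{c,1}$ holds $\tilde R_{\pi(c)}$ if $c\le i$, and $R'_c$ if $c>i$. Then $H_B\subseteq R^\pi$. The set $H_0$ is obtained from a uniform set by emptying the columns $K_{c,0}$ with $c\in Z$. By subadditivity,
\begin{equation}\label{eq:h0}
\E\,u(H_0)\ge\E\,u(X)-\beta\sum_cu(K_{c,0}).
\end{equation}

Fix $i\ge1$, let $K=K_{i,1}$, and write $\langle A\rangle$ for the copy in $K$ of a set $A\subseteq Q$. The sets $H_{i-1}$ and $H_i$ agree outside $K$. Denote this common part by $Y(Z)$, showing its dependence on $Z$. It shrinks as $Z$ grows, and it does not depend on $\pi(i)$ or $R'_i$. Therefore
\begin{equation}\label{eq:hybrid}
\E\,u(H_i)-\E\,u(H_{i-1})=\frac1B\sum_{j=1}^B\E\,u_{Y(Z)}(\langle\tilde R_j\rangle)-\E\,u_{Y(Z)}(\langle R'_i\rangle).
\end{equation}
Let $\varphi(Z)=u_{Y(Z)}(K)$. This is nondecreasing in $Z$ and lies in $[0,u(K)]$. With $\iota_j=\E[\varphi(Z+j)-\varphi(Z)]$, we have
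\begin{align*}
\E\,u_{Y(Z)}(\langle\tilde R_j\rangle)
&\overset{(a)}\ge\E\,u_{Y(Z+j)}(\langle\tilde R_j\rangle)-\iota_j
\overset{(b)}=(1-\beta)\,\E\,u_{Y(Z+j)}(\langle R'_i\rangle)-\iota_j\\
&\overset{(c)}\ge\E\,u_{Y(Z)}(\langle R'_i\rangle)-\beta u(K)-\iota_j.
\end{align*}
Here (a) applies \eqref{eq:mi} to $u_{Y(Z+j)}$, with $W=Y(Z)$ and $\langle\tilde R_j\rangle\subseteq K$. Step (b) holds because $Y(Z+j)$ does not depend on $R_j$, on $R'_i$, or on whether $j\in Z$. Step (c) uses $Y(Z+j)\subseteq Y(Z)$ and submodularity.

Let $\Phi(\beta)=\E\,\varphi(Z)$. Differentiating the product measure (the Margulis--Russo formula) gives
\[
\Phi'(\beta)=\sum_j\E[\varphi(Z+j)-\varphi(Z-j)]\ge\sum_j\iota_j.
\]
So \eqref{eq:hybrid} is at least $-\beta u(K)-\Phi'(\beta)/B$. Now average over $\beta$ uniform in $[0,B^{-1/2}]$. Since $0\le\Phi\le u(K)$, the average of $\Phi'$ is at most $\sqrt B\,u(K)$. The average of \eqref{eq:hybrid} is thus at least $-2u(K)/\sqrt B$. Sum over $i$, add the average of \eqref{eq:h0}, and use $\sum_{c,b}u(K_{c,b})\le\nm u$.
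\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sampler}]
First consider a half-sample $D$. Define $u^0$ on $[B]\times\{0,1\}^L$ by $u^0(X)=u(\{v\in V:(1,v)\in X\})$. Define $u^i$ on $[B]\times\{0,1\}^{L-i}$ by $u^i(R)=u^{i-1}(R^{\pi_i})$. For fixed $\pi_i$, the operation $R\mapsto R^{\pi_i}$ takes preimages under a map. Hence $u^i$ is a polymatroid function, and $\nm{u^i}\le\nm{u^{i-1}}$ by subadditivity. Moreover $u^L(U)=u(D)$. Applying Lemma~\ref{lem:tie} to each $u^{i-1}$, conditionally on $\pi_1,\dots,\pi_{i-1}$, gives
\begin{equation}\label{eq:half}
\E\,u(D)\ge\E\,u(V(1/2))-2L\nm u/\sqrt B.
\end{equation}

Now let $S=D_1\cap\dots\cap D_d$, and let $G_i=D_1\cap\dots\cap D_i\cap V(2^{i-d})$. Then $G_0$ is distributed as $V(q)$, and $G_d=S$. For $i\ge1$, condition on $A=D_1\cap\dots\cap D_{i-1}\cap V(2^{i-d})$ and apply \eqref{eq:half} to $X\mapsto u(X\cap A)$. The sets $A\cap D_i$ and $A\cap V(1/2)$ are distributed as $G_i$ and $G_{i-1}$, and $\E\,\bar u(A)=2q\nm u$. So $\E\,u(G_i)\ge\E\,u(G_{i-1})-4Lq\nm u/\sqrt B$. Sum over $i$.
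\end{proof}

\subsection{From samples to blocks}\label{sec:blocks}

Let $|V|\le\nu$, where $\nu\ge2$. Set
\[
L=\lceil\log\nu\rceil,\qquad P=\lceil\log(\nu/\eta)\rceil,\qquad\delta=\frac{\eta}{P+1},\qquad z=\lceil4P/\eta\rceil,\qquad q_j=2^{j-P}.
\]
Let $B$ be the least power of two that is at least $(4P^2/\delta)^2$. The following procedure does not look at the function for which a block is sought.

\begin{center}\fbox{\begin{minipage}{0.88\textwidth}
\texttt{sample-chain}$(V,\eta)$
\begin{enumerate}
\item For each epoch $j=0,1,\dots,P$, draw $z$ independent samples of rate $q_j$.
\item Let $S_1,S_2,\dots$ be all the samples in order. Return the sets $T_t=S_1\cup\dots\cup S_t$.
\end{enumerate}
\end{minipage}}\end{center}

There are $O(P^2/\eta)$ samples and $B=O(P^6/\eta^2)$, so the seed length is
\[
s=O\big(P^{10}\eta^{-3}\log(P/\eta)\big).
\]

\begin{theorem}\label{thm:chain}
For every polymatroid function $h$ on $V$, with probability at least $\eta/(10\nu)$ some $T_t$ is an $\eta$-block for $h$.
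\end{theorem}

\begin{proof}
The case $\nm h=0$ is trivial, so scale to $\nm h=1$. For $T\subseteq V$ define
\[
b_j(T)=\E\,\nm{h_{T\cup V(q_j)}},\qquad\Pi_i(T)=\frac{\E\,h_T(V(q_{i+1}))}{q_i},\qquad\Pi(T)=\sum_{i=0}^{P-1}\Pi_i(T).
\]
Each $\Pi_i$ is nonincreasing in $T$ and lies in $[0,2]$. The set $V(q_0)$ is nonempty with probability at most $\eta$, so
\begin{equation}\label{eq:b0}
b_0(T)\ge\nm{h_T}-\eta.
\end{equation}

Every set $R$ satisfies $h_T(R)\ge\sum_{e\in R}h_{T\cup(R-e)}(e)$. For $R=V(q_j)$, the event $e\in R$ is independent of $R-e$, and so $\E\,h_T(V(q_j))\ge q_jb_j(T)$. By Theorem~\ref{thm:sampler} and the choice of $B$, a sample $S$ of rate $q_j$ satisfies
\begin{equation}\label{eq:gain}
\E\,h_T(S)\ge q_j(b_j(T)-\delta).
\end{equation}

Let $i<j$. Intersecting $S$ with $j-i$ further half-samples gives a sample $S'\subseteq S$ of rate $q_i$. With an independent $W=V(q_{i+1})$, we have
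\begin{align*}
q_i\,\E[\Pi_i(T)-\Pi_i(T\cup S)]
&\overset{(a)}\ge\E[h_T(S')-h_{T\cup W}(S')]
\overset{(b)}\ge q_i\big(b_i(T)-\delta-b_{i+1}(T)\big).
\end{align*}
Step (a) is \eqref{eq:mi} for $h_T$. Step (b) uses \eqref{eq:gain} for the first term and subadditivity for the second. Divide by $q_i$ and sum over $i<j$. This gives
\begin{equation}\label{eq:drop}
b_j(T)\ge b_0(T)-j\delta-\E[\Pi(T)-\Pi(T\cup S)].
\end{equation}
For $j=0$ the last term can of course be omitted.

Let $T_0=\emptyset$, and let $p_t$ be the rate of $S_t$. Put $\Delta_t=0$ in epoch $0$, and $\Delta_t=\Pi(T_{t-1})-\Pi(T_t)$ in later epochs. Let $\tau$ be the first $t$ with $\nm{h_{T_t}}\le1-\eta$. It exists because the last sample is $V$. The event $t\le\tau$ is determined by $S_1,\dots,S_{t-1}$. On this event, \eqref{eq:b0}, \eqref{eq:gain} and \eqref{eq:drop} yield
\[
\E\big[h(T_t)-h(T_{t-1})+p_t\Delta_t\mid S_1,\dots,S_{t-1}\big]\ge(1-3\eta)p_t.
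\]

Let $\Sigma=\sum_{t\le\tau}p_t$. We claim that $\sum_{t\le\tau}p_t\Delta_t\le\eta\Sigma$ always. If $\tau$ lies in epoch $0$, the left side is zero. Otherwise it is at most $2Pp_\tau$, while the preceding epoch alone contributes $zp_\tau/2\ge2Pp_\tau/\eta$ to $\Sigma$. Summing the last display over $t$ now gives $\E\,h(T_\tau)\ge(1-4\eta)\E\,\Sigma$. Also $\E\,\bar h(T_\tau)\le\E\sum_{t\le\tau}\bar h(S_t)=\E\,\Sigma$.

The variable $h(T_\tau)-(1-5\eta)\bar h(T_\tau)$ therefore has expectation at least $\eta\,\E\,\Sigma\ge\eta q_0$. It never exceeds $5\eta$. So it is nonnegative with probability at least $q_0/5\ge\eta/(10\nu)$, and in that case $T_\tau$ is an $\eta$-block.
\end{proof}

\begin{corollary}\label{cor:find}
An $\eta$-block for $h$ can be found in one round of queries to $h$. This can be done deterministically with $2^s\poly(\nu/\eta)$ queries. It can also be done with failure probability at most $\xi$, using $\poly(\nu/(\eta\xi))$ queries and $O(s+\log(1/\xi))$ random bits. Failures are detected.
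\end{corollary}

\begin{proof}
Whether $S$ is a block is decided by the values $h(S)$, $h(e)$ and $h(S+e)$ for $e\in V$. For the deterministic version, test all sets of all $2^s$ chains. For the randomized version, test the chains of $\lceil10\nu/(\eta\xi)\rceil$ pairwise independent seeds. These seeds take $O(s+\log(1/\xi))$ bits to generate \cite{cg}. By Chebyshev's inequality, they all fail with probability at most $\xi$.
\end{proof}

\section{Iteration by blocks}\label{sec:iteration}

From now on, finding blocks is the only step that may use randomness. Let $g$ be a polymatroid function on the ground set $\cN$ of a matroid $\cM$, and delete all loops. Let $0<\gamma\le1/9$, and set
\[
\ell=\lceil\gamma^{-2}\rceil,\qquad\eta=\gamma^2/10,\qquad\mu=\max_eg(e).
\]
Replace each element by $\ell$ parallel copies, which gives a matroid on $\cN\times[\ell]$. For a set $A$ of copies, let $A^j=\{e:(e,j)\in A\}$ and $G(A)=\sum_jg(A^j)$.

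We maintain a set $T$ of copies, which need not be independent. A copy $e\notin T$ has weight $w_e=G_T(e)$. When a copy enters $T$, its weight is frozen at the value it had just before. Let $\rho(A)$ be the maximum weight of an independent subset of $A$. A copy $e\notin T$ is \textbf{live} if $\rho_T(e)>\gamma w_e$.

\begin{center}\fbox{\begin{minipage}{0.88\textwidth}
\texttt{split}$(\cM,g,\gamma)$
\begin{enumerate}
\item $T\gets\emptyset$.
\item Compute the weights and the set $V$ of live copies. Let $h$ be the restriction of $G_T+\rho_T$ to $V$.
\item If $\nm h>\gamma\mu$, find an $\eta$-block $S$ for $h$, set $T\gets T\cup S$, and go to step 2.
\item Let $Y$ be a maximum-weight independent subset of $T$. Return $Y^1,\dots,Y^\ell$.
\end{enumerate}
\end{minipage}}\end{center}

\begin{theorem}\label{thm:split}
The procedure \texttt{split} makes $O(\gamma^{-2}\log(n/\gamma))$ iterations, each of $O(1)$ rounds. It returns disjoint sets whose union is independent and which satisfy
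\[
\sum_{j=1}^\ell g(Y^j)\ge(1-7\gamma)\max_{O\in\cI}g(O).
\]
\end{theorem}

\begin{proof}
Let $A_{\ge\theta}$ denote the members of $A$ of weight at least $\theta$. Then $\rho(A)=\int_0^\infty\rank(A_{\ge\theta})\,d\theta$, so $\rho$ and $h$ are polymatroid functions. Define the price $\theta_e$ of a copy $e$ as the largest $\theta>0$ with $e\in\spn(T_{\ge\theta})$, or as $0$ if there is none. For $e\notin T$, the integral gives $\rho_T(e)=(w_e-\theta_e)_+$. So $e$ is live exactly when $(1-\gamma)w_e>\theta_e$.

\emph{Adaptivity.} As $T$ grows, weights outside $T$ can only fall and prices can only rise. Hence the live set only shrinks. Let primes refer to the state after adding $S$. A copy that is still live satisfies
\[
h'(e)=w'_e+(w'_e-\theta'_e)_+\le w'_e+(w_e-\theta'_e)_+=h_S(e).
\]
Thus $\nm{h'}\le(1-\eta)\nm h$. Initially $\nm h\le2n\ell\mu$, which bounds the number of iterations. Once the weights are known, $\rho$ can be evaluated in one round of span queries (Appendix~\ref{app}). So an iteration takes $O(1)$ rounds.

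\emph{The value of $Y$.} Consider an iteration that adds $S$ to $T$. Since $h(e)\le2w_e$, we have $\bar h(S)-h(S)\le\gamma^2w(S)$. Both summands of $h$ are subadditive, so this bound on the deficit holds for each of them separately:
\begin{equation}\label{eq:two}
G_T(S)\ge(1-\gamma^2)w(S),\qquad\rho_T(S)\ge(\gamma-\gamma^2)w(S)\ge\tfrac\gamma2w(S).
\end{equation}
The first inequality implies
\begin{equation}\label{eq:part}
G_T(Y\cap S)\ge G_T(S)-w(S\setminus Y)\ge w(Y\cap S)-\gamma^2w(S).
\end{equation}
From here on, $T$ is the final set. Subadditivity and the second inequality of \eqref{eq:two}, summed over the iterations, give $G(T)\le w(T)\le2\rho(T)/\gamma$. Summing \eqref{eq:part} and using submodularity gives
\[
G(Y)\ge w(Y)-\gamma^2w(T)\ge(1-2\gamma)\rho(T).
\]

\emph{Comparison with the optimum.} Let $O\in\cI$ maximize $g$, and fix $j$. The set $O\times\{j\}$ is independent, so for $\theta>0$ at most $\rank(T_{\ge\theta})$ of its members have price at least $\theta$. Its total price is therefore at most $\rho(T)$. Its members in $T$ have marginal value $0$. Its live members have total marginal value at most $\nm h\le\gamma\mu$. Every other member $e$ has marginal value at most $\theta_e/(1-\gamma)$. Hence
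\[
g(O)\le g(T^j)+\frac{\rho(T)}{1-\gamma}+\gamma\mu.
\]
Average over $j$, and use $G(T)/\ell\le2\gamma\rho(T)$ and $\mu\le g(O)$. We obtain $(1-\gamma)g(O)\le(1+4\gamma)\rho(T)$. So $G(Y)\ge(1-2\gamma)(1-5\gamma)g(O)\ge(1-7\gamma)g(O)$.
\end{proof}

\subsection{Beyond matroids}

For matchoids we use our blocks inside the threshold algorithm of \cite{cq}.

\begin{proof}[Proof of Theorem~\ref{thm:matchoid}]
Delete infeasible singletons, and assume $\mu=\max_ef(e)>0$. Let $\gamma=\eps/4$ and $\eta=\gamma/(5p+5)$. Let $r(A)=\sum_i\rank_i(A\cap\cN_i)$, summed over the underlying matroids. Call $e$ \emph{blocked} by $T$ if $r_T(e)<r(e)$.

Start with $T=\emptyset$ and $\lambda=\mu$. Call $e$ live if it is unblocked and $f_T(e)\ge(1-\gamma)\lambda$. While there are live elements, add to $T$ an $\eta$-block $S$ for the restriction $h$ of $f_T/\lambda+r_T$ to them. When none remain, multiply $\lambda$ by $1-\gamma$. Stop when $\lambda<\gamma\mu/n$.

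Unblocked elements always satisfy $f_T(e)\le\lambda$, so $1-\gamma\le h(e)\le p+1$. For fixed $\lambda$, each block multiplies $\nm h$ by at most $1-\eta$. There are thus $O(\eta^{-1}\log(pn))$ blocks for each of the $O(\gamma^{-1}\log(n/\gamma))$ thresholds. Corollary~\ref{cor:find} and a union bound give the stated resources.

Each block satisfies $\bar h(S)-h(S)\le\gamma|S|$. Order $S$, and discard every element that is spanned, in some underlying matroid, by $T$ and its predecessors in $S$. This discards at most $\bar r(S)-r_T(S)\le\gamma|S|$ elements. Since $f_T(S)\ge(1-2\gamma)\lambda|S|$, the remainder has marginal value at least $(1-3\gamma)\lambda|S|$. The union $I$ of the remainders is feasible, and we return it. If $\Lambda$ is the sum of $\lambda|S|$ over all blocks, then $f(I)\ge(1-3\gamma)\Lambda$, and the final $T$ has $f(T)\le\Lambda$.

Let $O$ be optimal. At any time, at most $r(T)\le p|T|$ elements of $O$ are blocked. An element that becomes blocked at threshold $\lambda$ has marginal value at most $\lambda$ from then on. Since the thresholds decrease, the blocked elements of $O$ have total final marginal value at most $p\Lambda$. The others contribute at most $\gamma\mu$. So $\opt\le(p+1)\Lambda+\gamma\opt$, and $f(I)\ge(1-4\gamma)\opt/(p+1)$.
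\end{proof}

\section{Integral amplification}\label{sec:amp}

We now turn \texttt{split} into a $(1-1/e-\eps)$-approximation. Let $\gamma=\eps/9$, $m=\lceil1/\gamma\rceil$ and $\ell=\lceil\gamma^{-2}\rceil$. We maintain an independent set $I$, partitioned into color classes $I_1,\dots,I_m$, and represent it by $X=\bigcup_iI_i\times\{i\}$. For any $A\subseteq\cN\times[m]$ and $J\subseteq[m]$, let $A^J=\{e:(e,j)\in A\text{ for some }j\in J\}$. Define
\[
\Psi(A)=\int_0^1\frac{e^{t-1}}{t}\,\E_t f(A^J)\,dt,
\]
where under $\E_t$ the set $J$ contains each color independently with probability $t$. This is a nonnegative combination of the functions $A\mapsto f(A^J)$ with $J\ne\emptyset$. So $\Psi$ is a polymatroid function, and it can be evaluated with $2^m$ parallel value queries. Since $\E_tf(X^J)\le\min\{1,mt\}f(I)$, we have
\begin{equation}\label{eq:psi}
0\le\Psi(X)\le(1+\ln m)\opt.
\end{equation}

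For a color $b$, let $g^b(Y)=\Psi_X(Y\times\{b\})$ be the gain from inserting $Y$ with that color. To price deletions, order each class $I_i$ arbitrarily. For $e\in I_i$, let $c_e$ be the marginal value under $\Psi$ of $(e,i)$ with respect to all other classes and the predecessors of $e$ in its own class. Deleting $D\subseteq I_i$ lowers $\Psi$ by at most $c(D)$, by submodularity. Equality holds for $D=I_i$.

\begin{lemma}\label{lem:compare}
For every $O\subseteq\cN$,
\[
\frac1m\sum_{b=1}^mg^b(O)-c(I)\ge\Big(1-\frac1e\Big)f(O)-\Big(1+\frac1m\Big)f(I).
\]
\end{lemma}

\begin{proof}
Let $\phi(t)=\E_tf(X^J)$, so that $\phi'(t)=\sum_i\E_t[f(X^{J+i})-f(X^{J-i})]\ge0$. A change to one color matters only when that color is in $J$, which has probability $t$. Hence
\[
c(I)=\int_0^1e^{t-1}\phi'(t)\,dt,\qquad g^b(O)=\int_0^1e^{t-1}\,\E_t\big[f(O\cup X^{J+b})-f(X^{J+b})\big]\,dt.
\]
We have $f(O\cup X^{J+b})\ge f(O)$, and the average over $b$ of $\E_tf(X^{J+b})$ is at most $\phi(t)+\phi'(t)/m$. The left side of the lemma is therefore at least
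\[
\Big(1-\frac1e\Big)f(O)-\int_0^1e^{t-1}\big(\phi(t)+\phi'(t)\big)\,dt-\frac1m\int_0^1\phi'(t)\,dt.
\]
Both integrals equal $f(I)$.
\end{proof}

\begin{center}\fbox{\begin{minipage}{0.88\textwidth}
\texttt{amplify}$(\cM,f,\eps)$
\begin{enumerate}
\item Start with all classes empty. Repeat $\lceil m\ell(1+\ln m)/\gamma\rceil+1$ times:
\begin{enumerate}
\item For all $i,b\in[m]$ in parallel, let $\cM_i=\cM/(I\setminus I_i)$, and let $Y^1,\dots,Y^\ell$ be the output of \texttt{split}$(\cM_i,g^b,\gamma)$.
\item For all $(i,b,j)$ in parallel, find a set $K\subseteq I_i\setminus Y^j$ of maximum $c(K)$ such that $K\cup Y^j$ is independent in $\cM_i$. Form a candidate by replacing $I_i$ with $K$ and then adding $Y^j$ to class $b$.
\item Move to the candidate with the largest $\Psi$.
\end{enumerate}
\item Return the visited set $I$ with the largest $f(I)$.
\end{enumerate}
\end{minipage}}\end{center}

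Every candidate is an independent set partitioned into $m$ classes.

\begin{lemma}\label{lem:step}
An iteration that starts from $I$ increases $\Psi$ by at least
\[
\frac{(1-1/e-8\gamma)\opt-f(I)}{m\ell}.
\]
\end{lemma}

\begin{proof}
Let $O$ be optimal. By Lemma~\ref{lem:exchange}(i), there is a partition $O_1,\dots,O_m$ of $O$ with $O_i$ independent in $\cM_i$.

Fix $i$ and $b$. Candidate $(i,b,j)$ increases $\Psi$ by at least $g^b(Y^j)-c(I_i\setminus K)$, because the deletion can only raise the marginal value of $Y^j\times\{b\}$. By Lemma~\ref{lem:exchange}(ii), applied in $\cM_i$, there is a partition $D_1,\dots,D_\ell$ of $I_i$ such that $I_i\setminus D_j$ is an allowed choice of $K$ for each $j$. Together with Theorem~\ref{thm:split}, this shows that the increases of these $\ell$ candidates sum to at least $(1-7\gamma)g^b(O_i)-c(I_i)$.

Now sum over $i$ and average over $b$. We have $\sum_ig^b(O_i)\ge g^b(O)$ and $g^b(O)\le\opt$. So $m\ell$ times the average increase is at least
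\[
\frac1m\sum_bg^b(O)-c(I)-7\gamma\opt.
\]
Apply Lemma~\ref{lem:compare} and $f(I)/m\le\gamma\opt$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume $\opt>0$, and suppose every block search succeeds. If all visited sets had $f(I)<(1-1/e-9\gamma)\opt$, then by Lemma~\ref{lem:step} every iteration would raise $\Psi$ by at least $\gamma\opt/(m\ell)$. This contradicts \eqref{eq:psi}, and the ratio follows.

There are $O(\eps^{-4}\log(2/\eps))$ iterations, each of $O(\eps^{-2}\log(n/\eps))$ rounds. In total there are $\poly(1/\eps)\log n$ block searches. Each has $\nu=n\ell$ and $\eta=\gamma^2/10$, and so has seed length $s\le\poly(1/\eps)\log^{11}n$. One query to $h$ costs $2^{O(1/\eps)}n^{O(1)}$ value and span queries.

For the deterministic algorithm, use the first version of Corollary~\ref{cor:find}. For the randomized algorithm, use the second version with fresh bits for each search, and take $1/\xi$ to be $n$ times the bound on the number of searches. If a search fails, stop and return the current set. This happens with probability at most $1/n$.
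\end{proof}

\section{Limits of oblivious sampling}\label{sec:lower}

It remains to show that blocks cannot always be found in a fixed family of polynomial size. The idea is that members of a small family have short descriptions, and description length is nearly submodular.

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
By Theorem~\ref{thm:chain}, the sets of all $2^s$ chains form an $\eta$-universal family of the claimed size.

For the lower bound, let $\cF$ be $\eta$-universal on $[\nu]$, with $\nu$ large. Let $\mathsf K$ be Kolmogorov complexity conditional on $\nu$ and $\cF$, with sets encoded as sorted lists. Put $\kappa(S)=\mathsf K(S)/\log\nu$ for $S\ne\emptyset$, and $\kappa(\emptyset)=0$. Symmetry of information \cite{lv} states that $\mathsf K(x,y)=\mathsf K(x)+\mathsf K(y\mid x)\pm O(\log\mathsf K(x,y))$. For $|S|\le\log\nu$ and $e\notin S$, the position of $e$ in $S+e$ takes $O(\log\log\nu)$ bits, so
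\[
\kappa_S(e)\log\nu=\mathsf K(e\mid S)\pm O(\log\log\nu).
\]
Likewise $\mathsf K(e\mid S+e')\le\mathsf K(e\mid S)+O(\log\log\nu)$. Hence there is an integer $r=\Theta(\log\nu/\log\log\nu)$ such that, for $|S|\le r$ and distinct $e,e'\notin S$,
\begin{equation}\label{eq:kappa}
-1/r\le\kappa_S(e)\le1+1/r,\qquad\kappa_{S+e'}(e)\le\kappa_S(e)+1/r.
\end{equation}
In particular $\kappa(S)\le2|S|$. By counting descriptions, $r$ can be chosen so that, in addition, the average of $\kappa_S(e)$ over any $\nu/2$ or more elements outside $S$ is at least $1-1/r$.

Let $V=\{e:\kappa(e)\ge1/2\}$, so that $|V|\ge\nu-O(\sqrt\nu)$. Let $a_k=(1-k/r)_+^2$. For $S\subseteq V$ with $|S|=k$, define
\[
h(S)=20\sum_{j=0}^{k-1}(1-j/r)_++a_k\kappa(S),
\]
and extend $h$ to $[\nu]$ by $h(S)=h(S\cap V)$. For $k<r$ and distinct $e,e'\in V\setminus S$,
\begin{align*}
h_{S+e'}(e)-h_S(e)={}&-\frac{20}r+a_{k+2}\big(\kappa_{S+e'}(e)-\kappa_S(e)\big)+(a_{k+2}-a_{k+1})\big(\kappa_S(e)+\kappa_S(e')\big)\\
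&+(a_{k+2}-2a_{k+1}+a_k)\kappa(S)\ \le\ \frac{-20+1+8+4}{r}<0.
\end{align*}
For $k\ge r$ all marginal values vanish. So $h$ is submodular. It is also monotone, since its marginal values decrease to zero.

Some member of $\cF$ is an $\eta$-block for $h$. Its intersection $S$ with $V$ is then also a block. Let $k=|S|$. Given $|V|$, one can compute $V$ by running all short programs until every element outside $V$ has appeared. Therefore
\begin{equation}\label{eq:short}
\kappa(S)\le\log|\cF|/\log\nu+O(1).
\end{equation}
Every $e\in V$ has $h(e)\ge20+1/4$, while $h(S)\le20k+\kappa(S)$. As $\eta\le1/1000$, the first condition in \eqref{eq:block} forces $\kappa(S)\ge k/8$.

If $k<r$, then every $e\in V\setminus S$ satisfies
\[
h_S(e)\ge20(1-k/r)+a_{k+1}\kappa_S(e)-4k/r.
\]
The average of the right side over these $e$ is at least $21-O((k+1)/r)$. Since $h(e)\le21+1/r$, we get $\nm{h_S}\ge(1-O((k+1)/r))\nm h$. The second condition in \eqref{eq:block} then forces $k+1=\Omega(\eta r)$, which also holds if $k\ge r$. So $\kappa(S)=\Omega(r)$ for fixed $\eta$, and \eqref{eq:short} gives $\log|\cF|=\Omega(r\log\nu)$.
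\end{proof}

\appendix
\section{Preliminaries}\label{app}

\subsection{Submodular functions}

A set function $h$ is \textbf{monotone} if $h(S)\le h(T)$ whenever $S\subseteq T$. It is \textbf{submodular} if $h_S(e)\ge h_T(e)$ whenever $S\subseteq T$ and $e\notin T$. A polymatroid function is subadditive, and $h_T(S)$ is nonincreasing in $T$ for every $S$. Polymatroid functions are closed under nonnegative combinations, restrictions, the operation $h\mapsto h_T$, and composition with the image or preimage under a map.

\subsection{Combinatorial constraints}

A \textbf{matroid} $(\cN,\cI)$ has a nonempty family $\cI$ of independent sets, closed under subsets, in which a smaller independent set can always be extended by an element of a larger one. The rank of $S$ is the largest size of an independent subset, and $\spn(S)=\{e:\rank(S+e)=\rank(S)\}$. For independent $A$, the \textbf{contraction} $\cM/A$ has ground set $\cN\setminus A$, and $S$ is independent in it if $S\cup A\in\cI$. A span query to a contraction, or to a matroid obtained by adding parallel copies, costs one span query to $\cM$. A \textbf{$p$-matchoid} is given by matroids on sets $\cN_i\subseteq\cN$, with each element in at most $p$ of them. A set is feasible if its intersection with each $\cN_i$ is independent.

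For nonnegative weights, a maximum-weight independent subset of $S$ is found in one round. Sort $S$ by decreasing weight, and keep each element that is not spanned by its predecessors.

Greene and Magnanti \cite{gm} proved the following. If $A$ and $B$ are bases and $B_1,\dots,B_k$ partition $B$, then $A$ has a partition $A_1,\dots,A_k$ such that every $(B\setminus B_j)\cup A_j$ is a base. We use it in this form, where parts may be empty.

\begin{lemma}\label{lem:exchange}
Let $A$ and $B$ be independent, and let $B_1,\dots,B_k$ partition $B$.
\begin{enumerate}
\item[(i)] $A$ has a partition $A_1,\dots,A_k$ such that, for each $j$, the sets $A_j$ and $B\setminus B_j$ are disjoint and have independent union.
\item[(ii)] $A$ has a partition $A_1,\dots,A_k$ such that, for each $j$, the sets $A\setminus A_j$ and $B_j$ are disjoint and have independent union.
\end{enumerate}
\end{lemma}

\begin{proof}
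Make $A$ and $B$ disjoint by replacing each common element with two parallel copies. Pad the smaller set with new free elements, placing any new elements of $B$ in $B_1$. Restrict to $A\cup B$ and truncate to rank $|A|$. Now $A$ and $B$ are complementary bases, so they are also bases of the dual matroid. Part (i) is the theorem of Greene and Magnanti. For part (ii), apply that theorem in the dual and take complements. Finally remove the padding. No independent set contains two parallel copies, which gives the claimed disjointness.
\end{proof}

\end{document}
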